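# A Short Proof of the LMI Admissibility Criteria for Singular Stochastic Markov Jump Systems under a Rank Condition

Claude

*Autonomous unpublished manuscript*

***Abstract—*** Zhao and Zhang gave linear matrix inequalities (LMIs) that guarantee the mean square admissibility of singular Markov jump systems with state-dependent noise, provided that the diffusion matrices take values in the range of the singular matrix $E$. This note gives a short proof of their criteria, strict and non-strict, with exponential decay for all consistent initial data. The LMI is evaluated only on vectors that satisfy the algebraic constraint. There, one sign shows that $Ex$ determines $x$, and the LMI becomes an ordinary Lyapunov inequality for $Ex$. The same argument works in discrete time, under the conditional moment assumption on the noise that the original proof uses tacitly.

***Index Terms—*** Singular stochastic systems; Markov jump systems; mean square admissibility; matrix inequalities.

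## I. Introduction

Singular systems describe dynamics subject to algebraic constraints, as found in circuits, mechanics and economics [1], [2]. When the coefficients switch at random and are also disturbed by noise, the model takes the form
$$E\,dx(t)=A_{r_t}x(t)\,dt+C_{r_t}x(t)\,dw(t),\tag{1}$$
where $r_t$ is a Markov chain and $w$ is a Wiener process. Since $E$ may be singular, a stability criterion for (1) must also ensure that a unique impulse-free solution exists. Together these properties are called mean square admissibility.

Without switching, Ho et al. [3] established an Itô formula for (1), and Gao and Shi [4] obtained an admissibility criterion. With switching, conditions were given by Wu and Ho [5], Huang and Mao [6] and Feng and Shi [7]. Our subject is the main criterion of Zhao and Zhang [8, Theorem 2], together with its strict and discrete-time versions [8, Theorems 3, 5 and 6]. The $\mathcal H$-representation criteria [8, Theorems 1 and 4] are separate statements, which we neither use nor reprove.

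The proof in [8] partitions the system into blocks and imports the invertibility of one block from the noise-free theory [2, Theorem 10.1]. It then passes to Schur complements, invokes an existence lemma proved by Laplace transform, and determines the block structure and definiteness of the Lyapunov matrices. Finally it applies the singular Itô formula of [3]. The discrete-time case needs a separate blockwise expansion of the LMI.

In this note those steps are replaced by two observations, valid under the rank assumption of [8].

1. Suppose $A_ix\in\operatorname{im}E$ and $Ex=0$. Then every term in the quadratic form of the LMI is zero or nonnegative at $x$, so $x=0$. By a dimension count, (1) is therefore an ordinary stochastic differential equation for $Ex$.
2. The inequality is strict, so the Lyapunov matrices may be increased by $\delta I$. Their definiteness never has to be proved.

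The geometric setting is classical. The subspace $\{x:Ax\in\operatorname{im}E\}$ is the first step of the Wong sequence [9], and its trivial intersection with $\ker E$ is the standard index-one test [10]. Lyapunov inequalities on the consistency space go back to Owens and Debeljkovic [11]. They were used for deterministic switched systems by Liberzon and Trenn [12] and by Sajja et al. [13], who also recover the state from a reduced variable by mode-dependent maps. Closest to our reduction, Li, Wang and Wu [14] use consistency spaces to characterize the well-posedness of stochastic singular systems without Markov switching. We claim none of these ideas. Our contribution is the short derivation of the criteria of [8], which quotes no theorem about singular systems.

*Notations:* $\|\cdot\|$: the Euclidean or operator norm; $W>0$ ($W\ge0$): $W$ is symmetric and positive definite (semidefinite); $W[z]=z^TWz$; $E^+$: the Moore–Penrose inverse, of which only $EE^+E=E$ is used; $\mathbb E$: expectation; $\chi$: an indicator function; $*$: an unspecified block.

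## II. Preliminaries

Let $E,A_i,C_i\in\mathbb R^{n\times n}$ for $i\in S=\{1,\dots,N\}$, let $m=\operatorname{rank}E$, and put
$$\mathcal Y=\operatorname{im}E,\qquad \mathcal V_i=\{x\in\mathbb R^n: A_ix\in\mathcal Y\}.$$

We work in the usual setting of [15]. With respect to a common filtration, $w$ is a scalar Wiener process and $r_t$ is a right-continuous Markov chain on $S$ with generator $(\pi_{ij})$, independent of $w$. Fix $r_0\in S$ and the initial value $Ex(0)=x_0$, which necessarily lies in $\mathcal Y$. A solution of (1) is an adapted process, right-continuous with left limits, such that almost surely
$$Ex(t)=x_0+\int_0^tA_{r_s}x(s)\,ds+\int_0^tC_{r_s}x(s)\,dw(s),\qquad t\ge0.\tag{2}$$

**Assumption 1:** For every $i\in S$, $\operatorname{rank}[E,\ C_i]=\operatorname{rank}E$, that is, $\operatorname{im}C_i\subset\mathcal Y$.

This is the standing assumption for the LMI criteria of [8]; see Assumption 1 and Remark 7 there.

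**Definition 1:** System (1) is *impulse-free* if for every $i\in S$ there are nonsingular $M_i,N_i$ with
$$M_iEN_i=\begin{bmatrix}I_m&0\\0&0\end{bmatrix},\quad M_iA_iN_i=\begin{bmatrix}*&0\\0&I_{n-m}\end{bmatrix},\quad M_iC_iN_i=\begin{bmatrix}*&*\\0&*\end{bmatrix}.\tag{3}$$

**Definition 2:** System (1) is *mean square admissible* if it is impulse-free and, for all $x_0\in\mathcal Y$ and $r_0\in S$, it has a unique solution and $\mathbb E\|x(t)\|^2\to0$ as $t\to\infty$.

These are the notions of [8]. The other alternative allowed in [8, Definition 1] is the special case of (3) in which the last block of $M_iC_iN_i$ vanishes.

**Lemma 1:** Let Assumption 1 hold and let $\mathcal V_i\cap\ker E=\{0\}$. Then $E:\mathcal V_i\to\mathcal Y$ has a linear inverse $T_i$, and (3) holds for some nonsingular $M_i,N_i$.

**Proof:** The space $\mathcal V_i$ is defined by $n-m$ linear equations, so $\dim\mathcal V_i\ge m=\dim\mathcal Y$. The injective map $E:\mathcal V_i\to\mathcal Y$ is therefore bijective.

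Let the columns of $U$ and $Z$ be bases of $\mathcal V_i$ and $\ker E$. Then $N_i=[U,\ Z]$ is nonsingular. So is $[EU,\ A_iZ]$, because the columns of $EU$ form a basis of $\mathcal Y$, while $A_iZb\in\mathcal Y$ forces $Zb\in\mathcal V_i\cap\ker E=\{0\}$. Take $M_i=[EU,\ A_iZ]^{-1}$. Since $EZ=0$ and the columns of $A_iU$ and $C_i$ lie in $\mathcal Y$, (3) follows. ∎

The form (3) is needed only to meet Definition 1, and we never compute with it. The only result we quote is the textbook existence theorem and Itô formula for ordinary equations with Markov switching, in the following linear form.

**Lemma 2 [15, Chapters 1 and 3]:** Let $B_i,D_i:\mathcal Y\to\mathcal Y$ be linear. The equation
$$dy=B_{r_t}y\,dt+D_{r_t}y\,dw,\qquad y(0)=x_0\in\mathcal Y,$$
has a unique continuous adapted solution, and this solution has finite second moments. For symmetric $W_1,\dots,W_N$, the function $v(t)=\mathbb E\,W_{r_t}[y(t)]$ is locally absolutely continuous, and for almost every $t$,
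$$\dot v=\mathbb E\Big\{2(B_{r_t}y)^TW_{r_t}y+W_{r_t}[D_{r_t}y]+\sum_j\pi_{r_tj}W_j[y]\Big\}.$$

## III. Stability of continuous-time systems

The main theorem is the following.

**Theorem 1 ([8, Theorem 2]):** Let Assumption 1 hold. Suppose there are matrices $P_i$ such that, for every $i\in S$,
$$E^TP_i=P_i^TE\ge0,\tag{4}$$
$$A_i^TP_i+P_i^TA_i+\sum_j\pi_{ij}E^TP_j+C_i^T(E^+)^TE^TP_iE^+C_i<0.\tag{5}$$
Then (1) is mean square admissible. Moreover, $\mathbb E\|x(t)\|^2\le ce^{-\rho t}\|x_0\|^2$ with constants $c,\rho>0$ independent of $x_0\in\mathcal Y$ and $r_0$.

**Proof:** Let $W_i=(E^+)^TE^TP_iE^+\ge0$ be the matrix in the last term of (5). By (4),
$$W_iE=(E^+)^TP_i^TEE^+E=(EE^+)^TP_i.$$
Hence $z^TW_iE=z^TP_i$ for all $z\in\mathcal Y$. For $x\in\mathcal V_i$ we may take $z=A_ix$ and $z=Ex$, so (5) gives
$$q_i(x):=2(A_ix)^TW_iEx+W_i[C_ix]+\sum_j\pi_{ij}W_j[Ex]<0,\qquad 0\ne x\in\mathcal V_i.\tag{6}$$

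(i) *Existence, uniqueness and absence of impulses.* If $Ex=0$, then $q_i(x)=W_i[C_ix]\ge0$. Thus (6) gives $\mathcal V_i\cap\ker E=\{0\}$. By Lemma 1, the system is impulse-free and the maps $T_i$ exist.

Let $x$ be a solution. By Assumption 1, all terms of (2) other than the drift integral lie in $\mathcal Y$, so the drift integral does too. Differentiating it from the right gives $x(t)\in\mathcal V_{r_t}$. With $y=Ex$, we obtain
$$x(t)=T_{r_t}y(t),\qquad dy=A_{r_t}T_{r_t}y\,dt+C_{r_t}T_{r_t}y\,dw,\qquad y(0)=x_0.\tag{7}$$
Conversely, $A_iT_i$ and $C_iT_i$ map $\mathcal Y$ into itself, so by Lemma 2 the equation for $y$ has exactly one solution. The process $x(t)=T_{r_t}y(t)$ satisfies $Ex=y$ and hence solves (2). Thus (1) has exactly one solution.

(ii) *Stability.* The unit spheres of the finitely many spaces $\mathcal V_i$ are compact. Hence (6) remains true when every $W_j$ is replaced by $W_j+\delta I$, with $\delta>0$ small. Make this replacement. By compactness again, there is $\rho\in(0,1)$ such that
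$$W_i\ge\delta I,\qquad q_i(x)\le-\rho\,W_i[Ex]\qquad(i\in S,\ x\in\mathcal V_i).\tag{8}$$
Put $v(t)=\mathbb E\,W_{r_t}[Ex(t)]$. Lemma 2, applied to (7), gives $\dot v=\mathbb E\,q_{r_t}(x(t))\le-\rho v$ almost everywhere. With $\tau=\max_i\|T_i\|$, we conclude that
$$\mathbb E\|x(t)\|^2\le\tau^2\delta^{-1}v(t)\le\tau^2\delta^{-1}e^{-\rho t}\,W_{r_0}[x_0].\qquad∎$$

The strict version follows by the substitution used in [8].

**Theorem 2 ([8, Theorem 3]):** Let Assumption 1 hold and let $E^TF=0$. The conclusions of Theorem 1 hold if there are matrices $P_i>0$ and $Q_i$ such that, for every $i\in S$,
$$A_i^T(P_iE+FQ_i)+(P_iE+FQ_i)^TA_i+\sum_j\pi_{ij}E^TP_jE+C_i^T(E^+)^TE^TP_iEE^+C_i<0.$$

**Proof:** Since $E^T(P_iE+FQ_i)=E^TP_iE\ge0$, the matrices $P_iE+FQ_i$ satisfy (4) and (5). ∎

**Remark 1:** Steps (i) and (ii) use only Assumption 1 and the existence of matrices $W_i\ge0$ satisfying (6). It is therefore enough to check negativity on the subspaces $\mathcal V_i$. Formula (7) also describes the switching instants: $Ex$ stays continuous, while $x$ jumps to the new subspace.

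## IV. Stability of discrete-time systems

Consider now
$$Ex(k+1)=A_{r_k}x(k)+C_{r_k}x(k)w(k),\qquad x(0)=x_0,\tag{9}$$
where $r_k$ is a Markov chain on $S$ with transition probabilities $\lambda_{ij}$. Under Assumption 1, the equation at time $k$ forces $x(k)\in\mathcal V_{r_k}$. In particular, the initial state must be *consistent*, meaning $x_0\in\mathcal V_{r_0}$.

Let $\mathcal F_k=\sigma(r_0,\dots,r_k,w(0),\dots,w(k-1))$.

**Assumption 2:** Each $w(k)$ is square integrable and, for all $j\in S$,
$$\mathbb E\big\{(1,\,w(k),\,w(k)^2)\,\chi_{\{r_{k+1}=j\}}\,\big|\,\mathcal F_k\big\}=\lambda_{r_kj}\,(1,0,1).$$

**Remark 2:** Assumption 2 holds for independent noise with mean zero and variance one that is independent of the chain. The noise in [8] is described only as white in the wide sense, but the computation of the Lyapunov increment there uses these identities. With wide-sense whiteness alone the criterion is false (Example 3).

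**Definition 3:** System (9) is *causal* if (3) holds for every $i\in S$ with some nonsingular $M_i,N_i$. It is *mean square admissible* if it is causal and, for all consistent initial data, it has a unique solution and $\mathbb E\|x(k)\|^2\to0$.

**Theorem 3 ([8, Theorem 5]):** Let Assumptions 1 and 2 hold. Suppose there are symmetric matrices $P_i$ such that, for every $i\in S$,
$$E^TP_iE\ge0,\qquad \sum_j\lambda_{ij}\big(A_i^TP_jA_i+C_i^TP_jC_i\big)-E^TP_iE<0.\tag{10}$$
Then (9) is mean square admissible. Moreover, there are $c>0$ and $\rho\in(0,1)$ such that $\mathbb E\|x(k)\|^2\le c(1-\rho)^k\|x_0\|^2$ for all consistent initial data.

**Proof:** Put $W_i=(E^+)^TE^TP_iEE^+\ge0$, so that $W_i[z]=P_i[z]$ for $z\in\mathcal Y$. For $x\in\mathcal V_i$ the vectors $Ex$, $A_ix$ and $C_ix$ lie in $\mathcal Y$, so (10) gives
$$q_i(x):=\sum_j\lambda_{ij}\big(W_j[A_ix]+W_j[C_ix]\big)-W_i[Ex]<0,\qquad 0\ne x\in\mathcal V_i.\tag{11}$$

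(i) If $Ex=0$, then $q_i(x)\ge0$. Hence $\mathcal V_i\cap\ker E=\{0\}$, and Lemma 1 gives causality and the maps $T_i$. Every solution has $x(k+1)\in\mathcal V_{r_{k+1}}$, and so satisfies
$$x(k+1)=T_{r_{k+1}}\big(A_{r_k}+w(k)C_{r_k}\big)x(k).$$
Conversely, this recursion is well defined from any $x_0\in\mathcal V_{r_0}$, and it solves (9). By induction, using $\mathbb E\{w(k)^2\mid\mathcal F_k\}=1$, each $x(k)$ is $\mathcal F_k$-measurable and square integrable.

(ii) As before, adding a small $\delta I$ to every $W_j$ preserves (11) and yields (8). Put $v(k)=\mathbb E\,W_{r_k}[Ex(k)]$. Substituting (9) into $v(k+1)$ and using Assumption 2 gives
$$v(k+1)-v(k)=\mathbb E\,q_{r_k}(x(k))\le-\rho\,v(k).$$
With $\tau=\max_i\|T_i\|$, it follows that $\mathbb E\|x(k)\|^2\le\tau^2\delta^{-1}(1-\rho)^kW_{r_0}[Ex_0]$. ∎

**Theorem 4 ([8, Theorem 6]):** Let Assumptions 1 and 2 hold and let $E^TF=0$. The conclusions of Theorem 3 hold if there are matrices $P_i>0$ and $Q=Q^T$ such that, for every $i\in S$,
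$$A_i^T\Big(\sum_j\lambda_{ij}P_j+FQF^T\Big)A_i+C_i^T\Big(\sum_j\lambda_{ij}P_j+FQF^T\Big)C_i-E^TP_iE<0.$$

**Proof:** Since $E^TF=0$ and $\sum_j\lambda_{ij}=1$, the matrices $P_i+FQF^T$ satisfy (10). ∎

## V. Examples

The first example shows that (6) can be checked by hand. The other two show that Assumptions 1 and 2 cannot simply be omitted.

**Example 1:** The oil catalytic cracking model in [8, Example 1] has $E=\operatorname{diag}(1,0)$ and
$$A_1=\begin{bmatrix}-0.5&0.7\\0.4&0.5\end{bmatrix},\quad A_2=\begin{bmatrix}-0.2&0.1\\0.3&0.2\end{bmatrix},\quad C_1=\begin{bmatrix}0.4&0.2\\0&0\end{bmatrix},\quad C_2=\begin{bmatrix}0.3&0.2\\0&0\end{bmatrix}.$$
Assumption 1 holds, and $\mathcal V_1$, $\mathcal V_2$ are spanned by $u_1=(1,-0.8)^T$ and $u_2=(1,-1.5)^T$. For $W_1=W_2=I$ the coupling term in (6) vanishes, and
$$q_1(u_1)=-2.12+0.24^2<0,\qquad q_2(u_2)=-0.7<0.$$
By Remark 1, the system is mean square admissible for every choice of transition rates.

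**Example 2:** Take one mode, with
$$E=\operatorname{diag}(1,0),\qquad A=\operatorname{diag}(-1,1),\qquad C=\begin{bmatrix}0&0\\1&1\end{bmatrix}.$$
Assumption 1 fails, but $P=\operatorname{diag}(1,-1)$ satisfies (4) and (5), because $E^+C=0$. The second row of (2) reads
$$\int_0^tx_2\,ds=-\int_0^t(x_1+x_2)\,dw.$$
A continuous local martingale of finite variation is constant, so $x_2=x_1+x_2=0$. Hence no solution exists for $x_0=(1,0)^T$.

**Example 3:** In (9), take $n=N=1$, $E=1$, $A=0$ and $C=1/2$. Then $P=1$ satisfies (10). Let $w(k)=\eta\varepsilon_k$, where the $\varepsilon_k$ are independent fair signs. Let $\eta$ be independent of them, equal to $2$ with probability $1/4$ and to $0$ otherwise. This noise is stationary, centered and uncorrelated, with unit variance. Nevertheless, $\mathbb E\,x(k)^2=x_0^2/4$ for all $k\ge1$.

## VI. Conclusion

We have reproved the four LMI criteria of Zhao and Zhang under their rank assumption and, in discrete time, the noise assumption implicit in their proof. Restricted to the constraint subspace, each LMI first shows that $Ex$ determines the state, and then serves as an ordinary Lyapunov inequality for $Ex$. No Schur complement, noise-free admissibility theorem or singular Itô formula is needed.

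## References

[1] Dai L. *Singular Control Systems*. Springer, 1989.

[2] Xu S, Lam J. *Robust Control and Filtering of Singular Systems*. Springer, 2006.

[3] Ho DWC, Shi X, Wang Z, Gao Z. Filtering for a class of stochastic descriptor systems. *Proceedings of the International Conference on Dynamics of Continuous, Discrete and Impulsive Systems* 2005; **2**: 848–853.

[4] Gao Z, Shi X. Observer-based controller design for stochastic descriptor systems with Brownian motions. *Automatica* 2013; **49**(7): 2229–2235.

[5] Wu L, Ho DWC. Sliding mode control of singular stochastic hybrid systems. *Automatica* 2010; **46**(4): 779–783.

[6] Huang L, Mao X. Stability of singular stochastic systems with Markovian switching. *IEEE Transactions on Automatic Control* 2011; **56**(2): 424–429.

[7] Feng Z, Shi P. Sliding mode control of singular stochastic Markov jump systems. *IEEE Transactions on Automatic Control* 2017; **62**(8): 4266–4273.

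[8] Zhao Y, Zhang W. New results on stability of singular stochastic Markov jump systems with state-dependent noise. arXiv:1509.01102, 2015.

[9] Wong KT. The eigenvalue problem $\lambda Tx+Sx$. *Journal of Differential Equations* 1974; **16**: 270–280.

[10] Griepentrog E, März R. *Differential-Algebraic Equations and Their Numerical Treatment*. Teubner, 1986.

[11] Owens DH, Debeljkovic DL. Consistency and Liapunov stability of linear descriptor systems: a geometric analysis. *IMA Journal of Mathematical Control and Information* 1985; **2**: 139–151.

[12] Liberzon D, Trenn S. On stability of linear switched differential algebraic equations. *Proceedings of the 48th IEEE Conference on Decision and Control*, 2009.

[13] Sajja S, Corless M, Zeheb E, Shorten R. Stability tests for a class of switched descriptor systems with non-homogenous indices. arXiv:1704.00960, 2017.

[14] Li M, Wang P, Wu Z. Universal well-posedness and optimal control of stochastic singular linear systems with jumps. arXiv:2612.32248, 2026.

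[15] Mao X, Yuan C. *Stochastic Differential Equations with Markovian Switching*. Imperial College Press, 2006.
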